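\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hide}{\mathrm{hide}}
\newcommand{\Net}{\mathit{Net}}

\title{How Many Voting Methods Does It Take\\ to Eliminate Safe Manipulation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters know only that the voting method belongs to a set $S$, a misreport is \textit{safe} if it helps under some method in $S$ and hurts under none. We ask how many \textit{decoy} methods must accompany a given method so that no misreport is safe. All methods are resolute, and there are $n$ candidates. We show that $(1+o(1))\log n/\log\log n$ decoys always suffice, whatever the number of voters, and that with nine or more voters, Copeland and MaxMin need this many. The decoys can also satisfy standard axioms. An anonymous, Pareto efficient method needs only $O(\log n)$ decoys with these two properties, and $O(\log^2 n)$ suffice to preserve Condorcet consistency as well. Finally, for $m$ voters, the smallest set of anonymous, tops-only, Pareto efficient methods admitting no safe misreport has size $\Theta(\min\{m,\log^* n\})$, and a set of this order can include Plurality.
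\end{abstract}

\section{Introduction}

By the Gibbard--Satterthwaite theorem \cite{Gibbard,Satterthwaite}, a resolute voting method that can elect at least three candidates and is not a dictatorship will sometimes reward a voter for misreporting her ranking. The voter in this theorem knows both the other ballots and the method that will count them. One line of research removes the first kind of knowledge and considers a cautious voter, who misreports only when this might help and cannot hurt \cite{CWX}. Recent work measures how many ballots she must see before such a misreport becomes available \cite{HST,Yoshimura}.

Another line removes the second kind of knowledge. Elkind and Erd\'elyi \cite{EE} studied the complexity of manipulating several methods at once. Holliday and Pacuit \cite{HP} proposed that an election designer deliberately announce only an \textit{uncertainty set} $S$ of methods. They proved that for three candidates, certain pairs of familiar methods rule out \textit{sure} manipulation, which must help under every method in $S$. It is harder to rule out \textit{safe} manipulation, which must help under one method and hurt under none.\footnote{Slinko and White \cite{SW} use the same term for a different notion, concerning coalitions.} They observed that for $n$ candidates and $m$ voters, this can be done by including, for each voter and each pair of candidates, the method that lets that voter choose within that pair (\cite[Example 4.4]{HP}; cf.~\cite{NP}). That construction uses $m\binom{n}{2}$ methods, which are neither anonymous nor Pareto efficient. They doubted that reasonable methods could do the job.

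In this paper we take the size of the uncertainty set as the quantity of interest. Suppose the designer has settled on a resolute method $f$. How many other resolute methods, or \textit{decoys}, must she announce along with $f$ to eliminate safe manipulation? We give three answers, for three standards that the decoys might have to meet.

\begin{enumerate}
\item \textit{Arbitrary decoys}. For every $f$, $(1+o(1))\log n/\log\log n$ decoys suffice. For $m\geq 9$ this is optimal, including the leading constant, for \texttt{Copeland} and \texttt{MaxMin} with any tiebreaking (Theorem \ref{Main}).

\item \textit{Decoys satisfying standard axioms}. If $f$ is anonymous and Pareto efficient, it suffices to add $O(\log n)$ anonymous decoys that always elect some voter's favorite. Among such decoys, this order is optimal for \texttt{Borda}, \texttt{Copeland}, and \texttt{MaxMin} when $m\geq 9$. If $f$ is also Condorcet consistent, it suffices to add $O(\log^2 n)$ anonymous, Pareto efficient, Condorcet consistent decoys (Theorems \ref{Pareto} and \ref{Condorcet}).

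\item \textit{Tops-only decoys}. \texttt{Plurality} with a fixed tiebreaking order needs only $O(\min\{m,\log^*n\})$ anonymous, tops-only, Pareto efficient decoys, where $\log^*$ is the iterated logarithm. No set of methods with these three properties eliminates safe manipulation with asymptotically fewer (Theorem \ref{LogStar}).
\end{enumerate}

The second result answers the doubt of Holliday and Pacuit to the extent that the three axioms named there capture reasonableness. We do not claim that the decoys are neutral or monotonic. The lower bound in the third result is an impossibility theorem for uncertainty sets: within that class of methods, no bounded amount of uncertainty works for all elections.

The lower bound in the first result rests on a combinatorial lemma saying that any set of $k$-tuples has few maximal elements under a suitable random ranking of the possible entries. Polylogarithmic bounds of this kind are classical for independent random vectors \cite{BKST}, and Pareto optima of arbitrary sets under random objectives are counted box by box in smoothed analysis \cite{MO}. Here the set is arbitrary, one ranking governs all coordinates, and the dependence on $k$ determines our constant. For the third result we adapt two ideas from outside voting theory: the recursion of Kaplan et al.~\cite{KLMNS} for finding an interior point of a private data set, and the Ramsey argument of Berger et al.~\cite{BKPTW} for assigning workers to tasks.

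Section \ref{Prelim} fixes definitions, and Sections \ref{Arbitrary}--\ref{Tops} treat the three kinds of decoys in turn. Section \ref{Prob} compares our results with work on probabilistic voting, and Section \ref{Conclusion} lists open problems. Two combinatorial lemmas are proved in the appendices.

\section{Preliminaries}\label{Prelim}

Let $C=\{0,\dots,n-1\}$ be the set of candidates, with $n\geq 3$, and let there be $m\geq 2$ voters. A \textit{ranking} is a strict linear order, written from best to worst. A \textit{profile} $\bP$ gives each voter $i$ a ranking $\bP_i$ of $C$. We write $\Net_\bP(x,y)$ for the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. A \textit{Condorcet winner} is an $x$ with $\Net_\bP(x,y)>0$ for all $y\neq x$. A candidate is \textit{Pareto dominated} by any candidate whom every voter ranks higher. A \textit{nominee} is a candidate whom some voter ranks first. A \textit{canceling pair} is a pair of voters with the rankings $0\,1\cdots(n-1)$ and $(n-1)\cdots 1\,0$.

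In this paper, a \textit{method} is resolute: it maps each profile to one candidate. A method is
\begin{itemize}
\item \textit{anonymous} if permuting the voters never changes the winner;
\item \textit{Pareto efficient} if it never elects a Pareto dominated candidate;
\item \textit{Condorcet consistent} if it elects the Condorcet winner whenever there is one;
\item \textit{tops-only} if the winner depends only on whom each voter ranks first;
\item \textit{top-selecting} if it always elects a nominee.
\end{itemize}
Top-selecting methods are Pareto efficient. For tops-only methods the converse holds, since a non-nominee can be moved to the bottom of every ballot without changing any first choice.

We use four standard rules. \texttt{Plurality} selects the candidates with the most first places. \texttt{Borda} selects those with the best average position. \texttt{Copeland} selects those with the best \textit{record}, i.e., majority wins minus majority losses. \texttt{MaxMin} selects those $x$ whose \textit{worst defeat} $\max_{y\neq x}\Net_\bP(y,x)$ is smallest. A \textit{refinement} of one of these rules is any method that elects one of the selected candidates. Breaking ties toward the smallest candidate makes all four anonymous and Pareto efficient. We write $\texttt{Plurality}_L$ for this refinement of \texttt{Plurality}.

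\begin{definition}
A \textit{deviation} by voter $i$ is a transition from a profile $\bP$ to a profile $\bP'$ differing from it only in $i$'s ranking. It \textit{helps} under $f$ if $\bP_i$ ranks $f(\bP')$ above $f(\bP)$, and it \textit{hurts} under $f$ if $\bP_i$ ranks $f(\bP')$ below $f(\bP)$. It is a \textit{safe manipulation} of a set $S$ of methods if it helps under some member of $S$ and hurts under none. A nonempty set with no safe manipulation is \textit{immune}.
\end{definition}

\begin{remark}
This is Definition 4.1 of \cite{HP} for resolute methods, where the three dominance notions of that paper coincide. Some restriction on ties is needed to make our question interesting. Under weak dominance, the set $C$ is not at least as good as itself, so one decoy that always declares a complete tie would block every safe manipulation.
\end{remark}

\begin{definition}
The \textit{hiding number} $\hide(f)$ of a method $f$ is the least size of an immune set containing $f$. The other members of an immune set containing $f$ are called \textit{decoys}.
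\end{definition}

Thus $\hide(f)=1$ exactly when $f$ is strategyproof. Logarithms are to base 2. Let $T_1=2$ and $T_{h+1}=2^{T_h}$, and let $\log^*n$ be the least $h$ with $T_h\geq n$. Implied constants are absolute, and $o(1)$ denotes a function of $n$ alone.

\section{Arbitrary decoys}\label{Arbitrary}

Our first theorem determines the largest hiding number asymptotically and shows that two standard rules attain it.

\begin{theorem}\label{Main}
(a) Every method $f$ satisfies $\hide(f)\leq(1+o(1))\log n/\log\log n$.

(b) If $m\geq 9$ and $f$ refines \texttt{Copeland} or \texttt{MaxMin}, then $\hide(f)\geq(1-o(1))\log n/\log\log n$.
\end{theorem}

\subsection{Encoding the winner as a permutation}

If a deviation rearranges the decoys' winners among the decoys, then it hurts under one of them, whatever the voter's ranking may be.

\begin{example}
Write the candidates as $a,b,c$, in tiebreaking order, and consider this profile:
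\begin{center}
\begin{tabular}{c|c|c|c|c}
1&2&3&4&5\\\hline
$c$&$a$&$a$&$b$&$b$\\
$b$&$b$&$c$&$c$&$a$\\
$a$&$c$&$b$&$a$&$c$
\end{tabular}
\end{center}
By ranking $b$ first, voter 1 changes the $\texttt{Plurality}_L$ winner from $a$ to $b$. Now add three decoys whose winners are $(a,b,c)$, $(b,a,c)$, or $(c,a,b)$, according as $\texttt{Plurality}_L$ elects $a$, $b$, or $c$. The same deviation changes the second decoy's winner from $b$ to $a$, so it is no longer safe.
\end{example}

\begin{proof}[Proof of Theorem \ref{Main}(a)]
Let $k$ be least with $k!\geq n$. Then $k\leq n$, and $k=(1+o(1))\log n/\log\log n$ by Stirling's formula. Fix $k$ candidates, and assign to each $x\in C$ its own ordering $\pi_x$ of them. For $1\leq j\leq k$, let $g_j(\bP)$ be the $j$th entry of $\pi_{f(\bP)}$.

Suppose a deviation by $i$ changes the winner of some method in $\{f,g_1,\dots,g_k\}$. Then it changes the winner of $f$, and hence that of some $g_j$. The sum of the positions in $\bP_i$ of the $k$ decoys' winners stays the same. So the deviation hurts under some decoy.
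\end{proof}

\subsection{Why fewer decoys do not suffice}

One might hope to do better, since $k$ methods have $n^k$ possible lists of winners. Indeed, a dictatorship offers its dictator $n$ outcomes and needs no decoys. A lower bound must therefore use the relation between what a voter can obtain and what she wants.

Let $R$ be a ranking of a finite set $Q$, and let $M\subseteq Q^k$. Call $v\in M$ \textit{maximal} under $R$ if for every other $v'\in M$, there is a $j$ such that $R$ ranks $v'_j$ below $v_j$. The following is proved in Appendix \ref{AppA}.

\begin{lemma}\label{Maxima}
Let $k$ and $N$ be positive integers, and let $1\leq|Q|\leq 2^N$. There is a probability distribution on rankings of $Q$ under which every $M\subseteq Q^k$ has at most $2(2e(k+N))^k$ maximal elements in expectation.
\end{lemma}

We apply the lemma to a voter who can produce many winners while barely changing her ranking.

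\begin{definition}
A method $f$ \textit{has $q$ switches} if there are a voter $i$, rankings for the other voters, and a partition of $C$ into \textit{cells} of size at most two, with the following property. For every ranking $\pi$ of the cells, $i$ can obtain at least $q$ different winners using ballots that list the cells one after another in the order $\pi$.
\end{definition}

\begin{proposition}\label{Switch}
If $f$ has $q$ switches and $k=\hide(f)$, then $q\leq 2(4e(k+\lceil\log n\rceil))^k$.
\end{proposition}

\begin{proof}
Let $\{f_1,\dots,f_k\}$ be immune, with $f_1=f$, and fix the other voters' rankings as in the definition. Let $v(R)\in C^k$ be the list of winners when $i$ submits $R$, and let $M$ be the set of all such lists. By immunity, $v(R)$ is maximal in $M$ under $R$.

Let $Q$ be the set of cells, and give the members of each cell distinct marks from $\{0,1\}$. For $\varepsilon\in\{0,1\}^k$, take the lists in $M$ whose sequence of marks is $\varepsilon$, and replace each entry by its cell. This gives an injection onto a set $M_\varepsilon\subseteq Q^k$. Distinct candidates with the same mark lie in distinct cells. Hence if $R$ lists the cells in the order $\pi$, then the image of $v(R)$ is maximal in its $M_\varepsilon$ under $\pi$.

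Consequently, for every $\pi$, the $2^k$ sets $M_\varepsilon$ have at least $q$ maximal elements in total. Now choose $\pi$ at random as in Lemma \ref{Maxima} and take expectations.
\end{proof}

The profiles in the next proof are built in the manner of McGarvey \cite{McGarvey}.

\begin{lemma}\label{Gadget}
For $n\geq 5$ and $m\geq 9$, every refinement of \texttt{Copeland} or \texttt{MaxMin} has $q=\lfloor(n-1)/2\rfloor$ switches.
\end{lemma}

\begin{proof}
Name the candidates $w_1,\dots,w_q,d_1,\dots,d_q,z$, with one spare candidate if $n$ is even. The cells are the pairs $\{w_j,d_j\}$ and singletons. Given any ranking of the cells, let $R_j$ be the ballot that follows it, puts $w_j$ above $d_j$, and puts $d_l$ above $w_l$ for all $l\neq j$. We choose the other ballots, independently of the ranking of the cells, so that $w_j$ is the only selected candidate when $i$ submits $R_j$. Voters not mentioned form canceling pairs.

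\textit{Copeland.} Consider these rankings, with the spare candidate last:
\begin{align*}
A&=w_1\cdots w_q\;z\;d_1\cdots d_q, & I^+&=w_q\,d_q\cdots w_1\,d_1\;z,\\
B&=z\;d_1\cdots d_q\;w_1\cdots w_q, & I^-&=d_q\,w_q\cdots d_1\,w_1\;z.
\end{align*}
The triples $(A,B,I^+)$ and $(A,B,I^-)$ have the same majority relation between different cells. For $l<l'$, $w_l$ beats $w_{l'}$, $d_l$ beats $d_{l'}$, $w_{l'}$ beats $d_l$, and $d_{l'}$ beats $w_l$. Every $w_l$ beats $z$, and $z$ beats every $d_l$. The spare candidate loses to everyone and can be ignored. So contests between cells contribute $1$ to the record of each $w_l$, $-1$ to that of each $d_l$, and $0$ to that of $z$.

Use each triple once, and use $(A,B,I^-)$ a second time if $m$ is even. All margins of victory between cells are then at least two, so $i$ cannot affect those contests. Before $i$ votes, $\Net(w_l,d_l)$ is $0$ for odd $m$ and $-1$ for even $m$. After she submits $R_j$, $w_j$ beats or ties $d_j$, and $d_l$ beats $w_l$ for $l\neq j$. Thus $w_j$ has record at least $1$, and all other records are at most $0$.

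\textit{MaxMin.} In the following rankings, put $z$ and the spare candidate last. Use one voter with $d_1w_1\cdots d_qw_q$ and one with $d_qw_q\cdots d_1w_1$. Writing $w_{q+1}=w_1$, use three voters with $w_2d_1\cdots w_{q+1}d_q$ and three with $w_{q+1}d_q\cdots w_2d_1$. These eight voters give $\Net(d_l,w_l)=2$ and $\Net(w_{l+1},d_l)=6$, and they tie every other pair among these $2q$ candidates. If $m$ is even, add one more voter with $d_1w_1\cdots d_qw_q$.

Let $\eta=1$ for odd $m$ and $\eta=2$ for even $m$. After $i$ submits $R_j$, the worst defeat of $w_j$ is $\eta$. Every other $w_l$ loses to $d_l$ by $2+\eta$, and each remaining candidate has a defeat of at least $6-\eta>\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}(b)]
Let $k=\hide(f)$. We may assume $n\geq5$ and $k\leq\log n$. Taking logarithms in Proposition \ref{Switch}, with $q$ from Lemma \ref{Gadget}, gives $\log n-O(1)\leq k(\log\log n+O(1))$.
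\end{proof}

\section{Decoys satisfying standard axioms}\label{Axioms}

The decoys of Theorem \ref{Main}(a) may elect a candidate whom everyone ranks last, so voters might not believe that they could be used. We now construct decoys that elect only plausible candidates. The difficulty is that a deviation can change which candidates are plausible.

\subsection{Signaling with the three leading candidates}

Order the nominees of $\bP$ by decreasing number of first places, breaking ties toward smaller candidates. The \textit{podium} of $\bP$ is the list of the first three nominees, or of all nominees if there are fewer.

\begin{definition}
Let $\lambda$ assign to each profile a \textit{label} from a set $\Lambda$ with $|\Lambda|\geq2$, and name the labels by binary strings of length $\lceil\log|\Lambda|\rceil$. For each bit position $\beta$ and each $p_0,p_1\in\{1,2,3\}$, the \textit{signal method} $s_{\beta,p_0,p_1}$ elects the $p_b$th member of the podium, where $b$ is bit $\beta$ of $\lambda(\bP)$. If the podium is too short, it elects the first member.
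\end{definition}

There are at most $9\lceil\log|\Lambda|\rceil$ signal methods, and $s_{\beta,1,1}$ is $\texttt{Plurality}_L$. All are top-selecting. They are anonymous if $\lambda$ is, and tops-only if $\lambda$ is.

\begin{lemma}\label{Signal}
If $\bP$ has at least two nominees, then every deviation from $\bP$ that changes the label hurts under some signal method.
\end{lemma}

\begin{proof}
Let $i$ deviate from $\bP$ to $\bP'$, and let $t$ be her first choice in $\bP$. If $t$ is in position $p$ on the old podium and absent from the new one, then the deviation hurts under $s_{\beta,p,p}$. So assume that $t$ does not leave the podium.

We claim that the first two members of the old podium are on the new one. Let $x$ be one of them. If $x=t$, this is our assumption. If $x\neq t$, then $x$ loses no first place, and only $i$'s new first choice can overtake it. So $x$ is still among the first three nominees.

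Call these two candidates $a$ and $b$, where $\bP_i$ ranks $a$ above $b$. Let $p$ be the old position of $a$, let $p'$ be the new position of $b$, and let $\beta$ be a bit at which the two labels differ. One of $s_{\beta,p,p'}$ and $s_{\beta,p',p}$ elects $a$ in $\bP$ and $b$ in $\bP'$.
\end{proof}

\begin{theorem}\label{Pareto}
(a) Every anonymous, Pareto efficient method belongs to an immune set of size $O(\log n)$ whose other members are anonymous and top-selecting.

(b) If $m\geq9$ and $f$ refines \texttt{Borda}, \texttt{Copeland}, or \texttt{MaxMin}, then every immune set consisting of $f$ and top-selecting methods has size $\Omega(\log n)$.
\end{theorem}

\begin{proof}
(a) Given $f$, let $\lambda(\bP)$ consist of $f(\bP)$ and the podium. There are at most $(n+1)^4$ labels. Take $f$ together with the signal methods. If $\bP$ has one nominee, then all these methods elect the common favorite, so no deviation from $\bP$ helps. Otherwise, a deviation that changes any winner changes the label, and Lemma \ref{Signal} applies.

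(b) Let $n\geq5$ and $q=\lfloor(n-1)/2\rfloor$. It suffices to find $q$ profiles such that (i) they differ only in the ballot of one voter $i$, (ii) they have the same set of at most 12 nominees, (iii) they have distinct $f$-winners, and (iv) $i$ orders these $q$ winners in the same way in all of them. For if there are $k$ top-selecting decoys and $12^k<q$, then two of the profiles have the same winner under every decoy. By (iii) and (iv), one of the two deviations between them is a safe manipulation.

For \texttt{Copeland} and \texttt{MaxMin}, use the ballots $R_1,\dots,R_q$ from Lemma \ref{Gadget}, for a ranking of the cells that begins with $\{z\}$. The other voters use at most 11 distinct ballots, so (ii) holds.

For \texttt{Borda}, start with $i$ submitting $0\,1\cdots(n-1)$. If $m$ is even, give another voter the reverse ranking. If $m$ is odd, number positions from 0, and let two other voters put each $x\in\{0,\dots,2q\}$ in the respective positions
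\[
(x+q,\;2q-2x)\ \text{ if }x\leq q,\qquad (x-q-1,\;4q+1-2x)\ \text{ if }x>q,
\]
with any spare candidate last. The three positions of $x$ then sum to $3q$. Let all remaining voters form canceling pairs. In both cases, $0,\dots,2q$ tie for the best average position. For $1\leq j\leq q$, voter $i$ makes $2j$ the unique winner by exchanging $2j-1$ and $2j$. These $q$ profiles satisfy (i)--(iv).
\end{proof}

\subsection{Preserving Condorcet consistency}

Condorcet consistent decoys all agree when there is a Condorcet winner, so they cannot signal there. We handle deviations into and out of such profiles using the standard greedy construction of a dominating set in a tournament (cf.~\cite{Erdos}).

\begin{lemma}\label{Guards}
If $\bP$ has no Condorcet winner, then there is a set $D$ of at most $2\lfloor\log n\rfloor+2$ Pareto undominated candidates such that for every $x\in C$, some $d\in D\setminus\{x\}$ has $\Net_\bP(d,x)\geq0$.
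\end{lemma}

\begin{proof}
Among any $r$ candidates, one beats or ties at least $(r-1)/2$ of the others. Select it, remove it and those it beats or ties, and repeat. This takes at most $\lfloor\log n\rfloor+1$ rounds. For each candidate so selected, also select a different candidate who beats or ties it, which is possible since there is no Condorcet winner. Now every $x$ has a selected $d\neq x$ with $\Net_\bP(d,x)\geq0$.

Replace each Pareto dominated selected $d$ by an undominated $d^*$ that dominates it. For $x$ and $d$ as above, $d^*\neq x$, because $\Net_\bP(d,d^*)<0$. Moreover, $\Net_\bP(d^*,x)\geq\Net_\bP(d,x)\geq 0$.
\end{proof}

\begin{theorem}\label{Condorcet}
Every anonymous, Pareto efficient, Condorcet consistent method belongs to an immune set of $O(\log^2n)$ methods, all having these three properties.
\end{theorem}

\begin{proof}
Let $f$ be the given method. For each $\bP$ without a Condorcet winner, list a set as in Lemma \ref{Guards}, with repetitions, as $D(\bP)=(d_1,\dots,d_r)$, where $r=2\lfloor\log n\rfloor+2$. Choose the lexicographically first such list, so that $D$ is anonymous. Let $\lambda(\bP)$ consist of $f(\bP)$, the podium, and $D(\bP)$, and give all other profiles one further label. Then $\log|\Lambda|=O(\log^2n)$.

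Our set consists of $f$, the signal methods, and $r$ \textit{guards}, the $j$th of which elects $d_j$, except that each method elects the Condorcet winner when there is one. All have the three properties. Consider a deviation by $i$ from $\bP$ to $\bP'$ that changes some winner.

Case 1: neither profile has a Condorcet winner. Then $\bP$ has at least two nominees and the label changes, so Lemma \ref{Signal} applies.

Case 2: $\bP$ has a Condorcet winner $x$. In $\bP'$, some method elects a $d\neq x$ with $\Net_{\bP'}(d,x)\geq0$, namely the new Condorcet winner if there is one, and the winner of a suitable guard otherwise. Since $\Net_\bP(d,x)<0$, voter $i$ ranks $x$ above $d$ in $\bP$. The deviation hurts under that method.

Case 3: only $\bP'$ has a Condorcet winner $x$. In $\bP$, some guard elects a $d\neq x$ with $\Net_\bP(d,x)\geq0$. Since $\Net_{\bP'}(d,x)<0$, voter $i$ ranks $d$ above $x$ in $\bP$. The deviation hurts under that guard.
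\end{proof}

\section{Tops-only decoys}\label{Tops}

\texttt{Plurality} is missing from Theorem \ref{Pareto}(b) because it can be hidden far more cheaply.

\begin{theorem}\label{LogStar}
(a) $\texttt{Plurality}_L$ belongs to an immune set of $O(\min\{m,\log^*n\})$ anonymous, tops-only, Pareto efficient methods.

(b) Every immune set of anonymous, tops-only, Pareto efficient methods has size $\Omega(\min\{m,\log^*n\})$.
\end{theorem}

\subsection{Hiding Plurality}

In Theorem \ref{Pareto}, the label names the podium. Here we use a much shorter label, which only detects changes in it. Call two $r$-element sets \textit{neighbors} if they share at least $r-1$ elements. Deleting the least element from each of two neighbors leaves neighbors: if both contain $Z$, then both still contain $Z\setminus\{\min Z\}$. A \textit{cut} of a set $X$ of integers is an integer $\theta$ with $\min X<\theta\leq\max X$. The following is proved in Appendix \ref{AppB}.

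\begin{lemma}\label{Cut}
For every $h\geq1$, one can assign to each $2h$-element subset $X$ of $\{0,\dots,T_h-1\}$ a cut $\theta(X)$ and a color $\chi(X)$, using at most $4^h$ colors, so that neighbors with the same color have the same cut.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{LogStar}(a)]
Let $h=\log^*n$. Given $\bP$, sort the candidates' numbers of first places in decreasing order, and let $\sigma$ be the maximum of $1$ and the third number. Let $H$ be the set of candidates with more than $\sigma$ first places, and $G$ the set with exactly $\sigma$. Thus $|H|\leq2$.

If $|G|\geq2h+2$, let $X$ consist of the 3rd through $(2h+2)$nd smallest members of $G$, and put $\theta=\theta(X)$ and $\chi=\chi(X)$. Otherwise, put $\theta=n$ and let $\chi$ be a new color. The \textit{shortlist} is
\[
W=H\cup\{x\in G\mid x<\theta\}.
\]
It consists of at most $b=\min\{m,2h+3\}$ nominees. It contains the podium, since it contains $H$ and either all of $G$ or at least its three smallest members.

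Let $\lambda(\bP)$ record the parity of $\sigma$, the sizes $|H|$ and $|W|$, the color $\chi$, and the position of each successive podium member in the increasing enumeration of $W$. If $m<2h+2$, only the new color occurs. Hence $\log|\Lambda|=O(\min\{m,h\})$. Take the signal methods, which include $\texttt{Plurality}_L$, together with $b$ \textit{listing methods}. The $j$th listing method elects the $j$th smallest member of $W$, or the smallest if $j>|W|$. All these methods are anonymous, tops-only, and top-selecting.

Consider a deviation from $\bP$ to $\bP'$ that changes $i$'s first choice from $t$ to $y\neq t$. Other deviations have no effect. We may assume that $\bP$ has at least two nominees, since otherwise no deviation helps. By Lemma \ref{Signal}, we may also assume that $\lambda(\bP)=\lambda(\bP')$. Use primes for objects defined from $\bP'$.

\textbf{Claim}: $\sigma=\sigma'$ and $\theta=\theta'$. Each number of first places changes by at most one, so $|\sigma-\sigma'|\leq1$, and parity gives $\sigma=\sigma'$. Only $t$ and $y$ can enter or leave $G$. If both entered, $H$ would shrink, and if both left, $H$ would grow. So $G$ gains at most one member and loses at most one. If the common color is the new one, then $\theta=\theta'=n$. Otherwise, the sets of $2h+2$ smallest members of $G$ and of $G'$ are neighbors, since both contain the $2h+1$ smallest members of $G\cap G'$. Deleting least elements twice shows that $X$ and $X'$ are neighbors. Lemma \ref{Cut} now proves the claim.

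No candidate except $t$ loses a first place, so the claim gives $W\setminus\{t\}\subseteq W'$. If $t\in W\setminus W'$, then the deviation hurts under a listing method that elects $t$ in $\bP$. Otherwise $W\subseteq W'$, and hence $W=W'$, as the sizes agree. The shortlist and the label determine every method's winner, so in this case the deviation does not help.
\end{proof}

\subsection{No bounded set of tops-only methods suffices}

Let $R_r(s;c)$ be the least $N$ such that every $c$-coloring of the $r$-element subsets of an $N$-element set is constant on the $r$-element subsets of some $s$-element set. We use the Erd\H{o}s--Rado bound \cite{ER} in the form
\[
R_r(s;c)\leq r+c^{\,R_{r-1}(s-1;c)^{r-1}}\qquad(s>r\geq2,\ c\geq2).
\]
Put $\rho_k=R_{k+1}(k+2;(k+2)^k)$. Starting from $R_1(2;c)=c+1$ and applying the bound $k$ times gives $\log^*\rho_k=O(k)$, since each application costs a bounded number of exponentiations. The coloring below is adapted from \cite{BKPTW}.

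\begin{proof}[Proof of Theorem \ref{LogStar}(b)]
Let $S$ be an immune set of $k$ such methods. It suffices to derive a contradiction from $m>k$ and $n>\rho_k$. All methods in $S$ are top-selecting, and we may choose each voter's ranking below her first choice without affecting any winner.

Fix $z\in C$. Say that $z$ \textit{sweeps} a profile if all methods in $S$ elect $z$ there. Call $s\in\{0,\dots,m\}$ \textit{decisive} if $z$ sweeps every profile in which it has at least $s$ first places. Then $m$ is decisive and $0$ is not.

\textbf{Claim 1}: if $z$ sweeps a profile in which it has exactly $s$ first places, then $s$ is decisive. Take a voter whose first choice is not $z$, and let her rank $z$ last. Any deviation of hers that changed a winner would be a safe manipulation. So $z$ still sweeps whatever she submits. Apply this to each of the $m-s$ such voters in turn, and use anonymity.

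\textbf{Claim 2}: every decisive number exceeds $m-k$. Let $s\geq1$ be the least decisive number, and suppose $s\leq m-k$. Take a profile in which $z$ has $s-1$ first places and there are at least $k+1$ other nominees. By Claim 1, $z$ does not sweep it. Some nominee $t\neq z$ is elected by no method. Let a voter with first choice $t$ rank $z$ second. By moving $z$ to the top she makes $z$ sweep, and this is a safe manipulation.

For each $X=\{x_1<\dots<x_{k+1}\}\subseteq C\setminus\{z\}$, consider a profile in which each member of $X$ has one first place and $z$ has the remaining $m-k-1$. By the two claims, $z$ does not sweep it. Color $X$ by recording, for each method, the index $l$ if it elects $x_l$, and $0$ if it elects $z$. Since $n-1\geq\rho_k$, there is a set $Y=\{y_1<\dots<y_{k+2}\}$ whose $(k+1)$-element subsets all have the same color.

The nonzero indices occurring in this color form a nonempty proper subset $J$ of $\{1,\dots,k+1\}$. So there is a $j\in\{1,\dots,k\}$ such that exactly one of $j$ and $j+1$ belongs to $J$. Let $X=Y\setminus\{y_j\}$ and $X'=Y\setminus\{y_{j+2}\}$. Their increasing enumerations differ only in positions $j$ and $j+1$, where $X$ has $(y_{j+1},y_{j+2})$ and $X'$ has $(y_j,y_{j+1})$.

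If $j\in J$, start from the profile for $X$, and let the voter with first choice $y_{j+2}$ rank $y_j$ second. Moving $y_j$ to the top produces a profile for $X'$. The methods with index $j$ change from $y_{j+1}$ to $y_j$, and no other method changes. This is a safe manipulation.

If $j+1\in J$, start from the profile for $X'$, and let the voter with first choice $y_j$ rank $y_{j+2}$ second. Moving $y_{j+2}$ to the top changes only the methods with index $j+1$, from $y_{j+1}$ to $y_{j+2}$. This too is a safe manipulation, contradicting immunity.
\end{proof}

\section{Relation to probabilistic social choice}\label{Prob}

Drawing a method uniformly from $S$ defines a probabilistic method $F_S$. A safe manipulation of $S$ strictly improves the voter's lottery under $F_S$ in the sense of stochastic dominance, but the converse fails \cite[Section 6]{HP}. So immunity of $S$ is a weaker requirement than \textit{weak strategyproofness} of $F_S$, which forbids all such improvements. Brandt and Lederer \cite{BL} show that for at least five candidates and an odd number of at least five voters, no weakly strategyproof method that always randomizes uniformly over a set of candidates is both Condorcet consistent and ex post efficient. Theorem \ref{Condorcet} shows that the corresponding two axioms are compatible with immunity, even when one anonymous method satisfying them is prescribed.

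Our constructions depend on which method elects which candidate, and this information is lost in $F_S$. For example, the decoys of Theorem \ref{Main}(a), counted with multiplicity, induce the same lottery in every profile. They deter a voter who will accept no risk of harm from her own misreport. They need not deter a voter who maximizes expected utility, or one who can tell which method the designer intends to use.

\section{Conclusion}\label{Conclusion}

Safe manipulation of any resolute method can be eliminated with a small uncertainty set, whose size is bounded independently of the number of voters. The size required also distinguishes among standard methods. With top-selecting decoys and at least nine voters, it is logarithmic in $n$ for \texttt{Borda}, \texttt{Copeland}, and \texttt{MaxMin} with a fixed tiebreaking order, but $O(\log^*n)$ for $\texttt{Plurality}_L$.

We leave three questions open. First, what is the hiding number of \texttt{Borda} with arbitrary decoys? Our lower bound for it covers only top-selecting decoys. Second, is the square in Theorem \ref{Condorcet} necessary? Third, does Theorem \ref{LogStar}(b) hold for all anonymous, Pareto efficient methods, without the tops-only assumption?

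\appendix

\section{Proof of Lemma \ref{Maxima}}\label{AppA}

We must find a random ranking of $Q$, where $|Q|\leq2^N$, under which each $M\subseteq Q^k$ has at most $2(2e(k+N))^k$ maximal elements in expectation. Claim 1 below uses disjoint events in the style of the probabilistic proof of Bollob\'as's set-pair inequality \cite{Bollobas}.

\begin{proof}
Give each $x\in Q$ an independent \textit{level} $\ell(x)\in\{0,1,\dots\}$ with $\Pr(\ell(x)=s)=2^{-s-1}$. Rank $Q$ by decreasing level, breaking ties by a fixed order. All levels are at most $N$ with probability at least $1-|Q|2^{-N-1}\geq1/2$. Our distribution is obtained by conditioning on this event. It therefore suffices to show, without conditioning, that the expected number of maximal $v\in M$ whose entries all have level at most $N$ is at most $(2e(k+N))^k$.

A \textit{shape} is a partition $\mathcal E$ of $\{1,\dots,k\}$ together with a map $\tau:\mathcal E\to\{0,\dots,N\}$. Fix a shape. Write $E(j)$ for the part containing $j$, and $d_s$ for the number of parts $E$ with $\tau(E)=s$. Let $M_{\mathcal E}$ consist of those $v\in M$ for which $v_j=v_l$ exactly when $E(j)=E(l)$.

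For $v\in M_{\mathcal E}$, let $A_v$ be the set of level functions under which $v$ is maximal in $M$ and $\ell(v_j)=\tau(E(j))$ for all $j$. The expectation we seek is the sum of $\Pr(A_v)$ over all shapes and all $v\in M_{\mathcal E}$. Let $A_v^+$ be the image of $A_v$ under the injective map that adds one to the level of each of the $|\mathcal E|$ distinct entries of $v$. Then
\begin{equation}\label{Lift}
\Pr(A_v)=2^{|\mathcal E|}\Pr(A_v^+)\leq2^k\Pr(A_v^+).
\end{equation}

\textbf{Claim 1}: each level function $\ell$ belongs to $A_v^+$ for at most $\prod_sd_s^{d_s}$ tuples $v\in M_{\mathcal E}$, where $0^0=1$.

Let $F$ be the set of these tuples, and take distinct $v,v'\in F$. Starting from $\ell$, lower the level of each entry of $v$ by one. In the resulting ranking $v$ is maximal, so some $v'_j$ is ranked below $v_j$. But $\ell(v'_j)=\ell(v_j)=\tau(E(j))+1$. Hence $v'_j$ must also have been lowered, so it is an entry of $v$ other than $v_j$. That is,
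\begin{equation}\label{Cross}
v'_j=v_l\quad\text{for some $j,l$ with }E(j)\neq E(l).
\end{equation}

Now, for each $s$ with $d_s>0$, independently tag each $x$ with $\ell(x)=s+1$ by a uniformly random one of the $d_s$ parts $E$ with $\tau(E)=s$. Call $v\in F$ \textit{aligned} if each $v_j$ has tag $E(j)$. Every $v\in F$ is aligned with probability $\prod_sd_s^{-d_s}$. By (\ref{Cross}), no two members of $F$ are aligned at once. This proves the claim.

\textbf{Claim 2}: the sum of $\prod_sd_s!$ over all shapes is at most $(k+N)^k$.

This sum counts shapes equipped with an enumeration $E_1,E_2,\dots$ of the parts along which $\tau$ is nondecreasing. Encode such an object by the map $\{1,\dots,k\}\to\{1,\dots,k+N\}$ that sends each member of $E_u$ to $u+\tau(E_u)$. These values increase strictly with $u$, so the map determines the parts, their enumeration, and $\tau$. This proves the claim.

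By (\ref{Lift}), Claim 1, and the inequality $d^d\leq e^dd!$, each shape contributes at most
\[
2^k\prod_sd_s^{d_s}\leq(2e)^k\prod_sd_s!
\]
to the expectation. Summing over shapes and using Claim 2 completes the proof.
\end{proof}

\section{Proof of Lemma \ref{Cut}}\label{AppB}

We must assign cuts and at most $4^h$ colors to the $2h$-element subsets of $\{0,\dots,T_h-1\}$ so that neighbors with the same color have the same cut. The construction is a deterministic counterpart of the TreeLog recursion of Kaplan et al.~\cite{KLMNS}, which replaces points by the heights at which they leave a path in a binary tree.

\begin{proof}
For $h=1$ the only set is $\{0,1\}$, and we use the cut $1$. Assume the result for $h$, and consider $(2h+2)$-element subsets of $\{0,\dots,2^{T_h}-1\}$. A \textit{block of height $u$} is a subinterval of the form $\{a2^u,\dots,(a+1)2^u-1\}$. Any two blocks are nested or disjoint. Call $X$ \textit{forked} if some block contains at least two points of $X$ in each of its halves. Forked and unforked sets will receive disjoint sets of colors.

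Case 1: $X$ is forked. Choose such a block, and let $\theta(X)$ be the least element of its upper half. Color $X$ by the number of its points below $\theta(X)$. This uses at most $2h$ colors.

Suppose that forked neighbors $X,X'$ have cuts $\theta<\theta'$. Let $U$ be the upper half of the block chosen for $X$, and $U'$ the lower half of the block chosen for $X'$. So $U$ begins at $\theta$, and $U'$ ends at $\theta'-1$. At least one of them lies within $[\theta,\theta')$, since otherwise they would overlap without being nested. Hence one of $X,X'$ has at least two points in $[\theta,\theta')$. Below any threshold, the numbers of points of $X$ and of $X'$ differ by at most one. It follows that $X'$ has more points below $\theta'$ than $X$ has below $\theta$, so their colors differ.

Case 2: $X$ is unforked. The blocks containing at least two points of $X$ form a chain, since two disjoint ones would lie in different halves of the smallest block containing both. Say that a block \textit{branches} if both its halves meet $X$. Exactly $|X|-1$ blocks branch, and they have distinct heights. Thus
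\[
Y(X)=\{u\mid\text{some block of height $u+1$ branches}\}
\]
is a $(2h+1)$-element subset of $\{0,\dots,T_h-1\}$. Let $Y^-(X)$ result from deleting its least element, and let $u$ be the cut assigned inductively to $Y^-(X)$.

At least two members of $Y(X)$ are less than $u$. The corresponding branching blocks are nested and have height at most $u$, so they lie in a block $B$ of height $u$ that contains at least three points of $X$. No other block of height $u$ contains two. Some member of $Y(X)$ is at least $u$, so $X\not\subseteq B$. Let $\theta(X)=\min B$ if $X$ has a point below $B$, and let $\theta(X)=\max B+1$ otherwise. Either way, this is a cut of $X$. Color $X$ by the color of $Y^-(X)$ together with one bit recording which alternative was used. This uses at most $2\cdot4^h$ colors.

Let $X,X'$ be unforked neighbors with the same color. They share an unforked set $Z$ of size $2h+1$. The set $Y(Z)$, defined in the same way, has $2h$ elements and lies in both $Y(X)$ and $Y(X')$. So these two sets are neighbors, and hence so are $Y^-(X)$ and $Y^-(X')$. By induction, they have the same cut $u$. The block $B$ contains at least three points of $X$, hence at least two of $X'$, so it is also the block chosen for $X'$. As the extra bits agree, $\theta(X)=\theta(X')$.

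In all we have used at most $2h+2\cdot4^h\leq4^{h+1}$ colors.
\end{proof}

\end{document}
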